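# Steady: Lifetime Shielding for Regular Safety Properties at an Optimal Constant Sampling Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A shield learned from data must keep an agent safe for an unbounded time, yet no finite sample excludes a small chance of failure per step. The model-based theorem of RecReg (Goodall and Belardinelli, 2026) certifies step $t$ at a risk level $\epsilon_t$, where $\sum_t\epsilon_t\le\epsilon$. Its sample requirement therefore grows faster than $t^2$, and like $t^4$ for the schedule suggested there. We show that linear growth suffices, and we determine the optimal slope up to a universal constant. After a polynomial initial sample, our shield makes $O(|\mathsf S||\mathsf A|\min\{|\mathsf S|,|\mathsf Q|\}/\eta)$ simulator calls per step, where $\mathsf Q$ is the state set of the safety automaton and $\eta$ is the extra risk over the entire infinite run. With high probability it never blocks an action that RecReg would allow with known dynamics. It needs no transition graph, minimum transition probability or supplied backup policy. A matching lower bound holds for every adaptive algorithm.

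## 1 Introduction

Shielding enforces a safety specification in Reinforcement Learning (RL) by replacing risky actions before they are executed [2]. With known dynamics, a shield can bound the probability of ever violating the specification [3]. With unknown dynamics, the obstacle is a slow leak. An action that fails once in $10^{12}$ uses looks safe in a realistic dataset, but repeating it forever fails almost surely.

RecReg [1] allows an action at time $t$ if its risk, with a backup policy taking over afterwards, is below $\epsilon_t$. Its Theorem 2 gives an infinite-horizon guarantee from
$$O\big((H^*/\epsilon')^2\,|\mathsf S|\log(|\mathsf S||\mathsf A|/\delta)\big),\qquad \epsilon'<\epsilon_t,$$
samples per state-action pair, where $H^*$ is a horizon within which risk becomes visible. Since the $\epsilon_t$ are summable, this requires sampling at an ever increasing rate. Sharper concentration bounds would not make the rate constant, because certifying a risk below $\epsilon_t$ takes order $1/\epsilon_t$ samples. We instead bound the total harm that unobserved transitions can do before they are observed.

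**Contributions.** Let $\Gamma=|\mathsf S||\mathsf A|\min\{|\mathsf S|,|\mathsf Q|\}$. We introduce the shield Steady and prove three results.

- A constant number of samples per step gives lifetime safety for every summable schedule. If $\sum_t\epsilon_t^\sigma<\infty$ for some $\sigma<1$, as for the schedule of [1], then $\lceil 8\Gamma/\eta\rceil$ samples per step suffice (Theorem 1).
- The same order of rate gives near-optimal reward under the global safety constraint (Theorem 2). The optimum in [1, Theorem 3] is only over policies that obey the step-wise restrictions.
- Every algorithm needs $\Omega(\Gamma/\eta)$ samples per step in the long run, however large its initial budget (Theorem 3).

**Related work.** Infinite-horizon safety is not PAC learnable without side information [4, 5]. Finite-sample results use a minimum transition probability [6], or a bound on the transient time of all deterministic memoryless policies [7]. The closest shielding result is robust shielding [8], which uses the graph or a minimum probability to rule out unseen transitions. Adaptive shielding [9] updates a shield online when the graph is known. Side information of these kinds excludes or reveals slow leaks. Our assumption allows arbitrarily slow leaks, provided they are avoidable. It is similar in spirit to the expected conditional distance for reachability [10].

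Three ingredients of our proof are classical. They are increasing value estimates used as a potential, as in real-time dynamic programming [11], testing a hypothesis by sampling until a counterexample appears [12], and estimating probabilities from waiting times [13].

## 2 Preliminaries

**Reinforcement learning.** The environment is a Markov Decision Process (MDP) with finite states $\mathsf S$, finite actions $\mathsf A$ and unknown kernel $\mathbf P$. A *query* at $(s,a)$ returns an independent successor $s'\sim\mathbf P(\cdot\mid s,a)$ and its reward $\mathbf R(s,a,s')\in[0,1]$. It does not move the agent. Policies may be randomized and history-dependent.

**Safety semantics.** States carry labels $\mathsf L(s)$. A regular safety property is given by a deterministic finite automaton (DFA) for its bad prefixes, with states $\mathsf Q$, transition function $\Delta$ and absorbing accepting states. The product MDP has states $x=(s,q)$, and a successor $s'$ leads to $x\cdot s'=(s',\Delta(q,\mathsf L(s')))$. Let $F$ be the set of accepting product states and $\tau$ its hitting time. The property is violated exactly when $\tau<\infty$ [14]. For nonnegative weights $w$ on transitions, including $w=\mathbf P$, write
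$$(wf)(x,a)=\sum_{s'}w(s'\mid s,a)\,f(x\cdot s').$$

**Probabilistic safe set.** Let $p^*(x)=\inf_\pi\Pr^\pi_x(\tau<\infty)$ and $p^*(x,a)=(\mathbf Pp^*)(x,a)$. Then $p^*(x)=\min_ap^*(x,a)$, and a deterministic memoryless policy $\pi^*$ attains $p^*$ from every state [14]. The Exact mode of RecReg knows $\mathbf P$ and allows $a$ at time $t$ when $p^*(x_t,a)<\epsilon_t$.

**Problem statement.** From an initial product state $x_0$, the goal is
$$\max_\pi\ J(\pi)=(1-\gamma)\,\mathbb E^\pi\sum_t\gamma^t\,\mathbf R(s_t,a_t,s_{t+1})\quad\text{subject to}\quad {\Pr}^\pi(\tau<\infty)\le\epsilon, \tag{1}$$
where $\gamma\in[0,1)$. We denote the optimal value by $\mathrm{OPT}(\epsilon)$. For a learning algorithm, probabilities and expectations include the randomness of its queries.

## 3 Steady: Shielding at a Constant Sampling Rate

**Detection horizon.** Some assumption is needed for any sampling schedule. Suppose the first action commits the agent to one of two regions, one of which leaks. If the leak is too slow to be seen before the choice, the agent fails with probability about $1/2$, although $p^*(x_0)=0$. We therefore require that *unavoidable* risk appear within a known time scale.

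**Assumption 1.** A number $H\ge1$ is known such that $\inf_\pi\mathbb E^\pi_x[(1+1/H)^{-\tau}]\ge p^*(x)/2$ for all $x$.

The infimum is attained by a deterministic memoryless policy [15], so every finite MDP satisfies the inequality for large $H$. Assumption 1 of [1] asks that a risk of at least $\epsilon_t$ already be at least $\epsilon_t$ within $H^*$ steps. It implies ours in the following sense.

**Proposition 1.** If Assumption 1 of [1] holds for all deterministic memoryless policies with the schedule $\epsilon_t=6\epsilon/(\pi^2(t+1)^2)$, then our Assumption 1 holds with $H=8H^*/\epsilon$.

**Parameters.** Fix $\eta\in(0,1)$, $\delta\in(0,\eta/8]$, thresholds $\epsilon_t\in[0,1]$ and $\sigma\in[1/2,1]$ with $E=\sum_t\epsilon_t^\sigma<\infty$. The schedule above admits $\sigma=2/3$. Set
$$\Lambda=|\mathsf S|^2|\mathsf A|,\quad \rho=\frac{3\Lambda}{\delta},\quad C=2|\mathsf S|^2\rho,\quad \zeta=\frac{\eta}{8(1+E+\Lambda)},\quad \alpha=\frac{\zeta}{300H^2},\quad K=\Big\lceil\frac{\rho}{\alpha^2}\Big\rceil .$$
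The sampling rate is
$$M=\lceil 8\Gamma/\eta\rceil\ \text{ if }\sigma<1,\qquad M=\lceil4\Lambda K/\eta\rceil\ \text{ if }\sigma=1.$$
The initial sample has $N=\lceil 2K|\mathsf S|/m\rceil$ queries per pair, where
$$m=\min\Big\{\frac1M,\ \frac{\zeta^2}{10H},\ \Big(\frac{\alpha}{C\rho}\Big)^{1/(1-\sigma)}\Big\}$$
and the last entry is omitted if $\sigma=1$. For fixed $\sigma$, both $M$ and $N$ are bounded by polynomials in $H,|\mathsf S|,|\mathsf A|,E,1/\eta,1/\delta$, whatever the size of the DFA.

**Transition weights.** For a transition $e=(s,a,s')$, let $n_e(k)$ be the position of the $k$-th occurrence of $s'$ among the queries at $(s,a)$. Call $e$ *frequent* if $n_e(K)\le N$, and *rare* otherwise. Each weight is zero until it is assigned, and it is never revised.

- A frequent transition receives weight $(1+\alpha)K/n_e(K)$.
- If $\sigma<1$, a rare transition receives weight $C/n_e(1)$ once it has occurred.
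- If $\sigma=1$, a rare transition receives weight $(1+\alpha)K/n_e(K)$ once it has occurred $K$ times.

Weights need not sum to one. The factor $C$ makes one observed leak pay for all the unobserved leaks of the same product state and action.

**Backup (safe) policy.** Let $w_t$ be the weights before step $t$. Let $V_t$ be the least nonnegative solution of
$$V(x)=1\ \text{ on }F,\qquad V(x)=\min\big\{1,\ \min_a(w_tV)(x,a)\big\}\ \text{ off }F, \tag{2}$$
which is the limit of value iteration from zero. Put $Q_t=w_tV_t$. The backup action minimizes $Q_t(x,\cdot)$. Both $w_t$ and $V_t$ are nondecreasing in $t$, and they change at most $\Lambda$ times.

**Action replacement (shielding).** At step $t$, Steady does the following.

1. It receives a proposal $a$ from the task policy.
2. It executes $a$ if $Q_t(x_t,a)\le\bar\epsilon_t:=\epsilon_t+\zeta\epsilon_t^\sigma$, and the backup action otherwise.
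3. It makes $M$ queries at the pair $(s_t,a_t)$ just played and updates the weights.

### 3.1 Safety and optimality

Despite the inflated weights, small risks are only slightly overestimated.

**Proposition 2.** Under Assumption 1, with probability at least $1-\delta$, for all $t,x,a$,
$$|V_t(x)-p^*(x)|\le\zeta,\qquad Q_t(x,a)\le p^*(x,a)+\zeta\,p^*(x,a)^\sigma .$$

**Theorem 1 (Lifetime safety at a constant rate).** Under Assumption 1, Steady makes $N$ initial queries per pair and $M$ queries in total per step. For every task policy, including one that learns from the same samples:

1. The violation probability satisfies
$$\Pr(\tau<\infty)\le\max\{p^*(x_0),\epsilon_0\}+\sum_{t\ge1}\epsilon_t+\eta .$$
2. With probability at least $1-\delta$, no proposal with $p^*(x_t,a)\le\epsilon_t$ is ever blocked.

In particular, the constraint in (1) holds if $p^*(x_0)\le\epsilon_0$ and $\sum_t\epsilon_t\le\epsilon-\eta$. The term $\eta$ includes all statistical failures, so it plays the role of $\sum_t\delta_t$ in [1, Theorem 2]. The initial risk must be counted even with known dynamics, since an unavoidable risk at step 0 accumulates with risks accepted later.

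The next result competes with all policies that are feasible with margin $\eta$.

**Theorem 2 (Reward under the global constraint).** Suppose Assumption 1 holds and $p^*(x_0)\le\epsilon-\eta$. There is an algorithm with $\mathrm{poly}(H,|\mathsf S|,|\mathsf A|,1/\eta,1/(1-\gamma))$ initial queries and at most $\lceil32\Gamma/\eta\rceil$ queries per step such that
$$\Pr(\tau<\infty)\le\epsilon,\qquad J\ge\mathrm{OPT}(\epsilon-\eta)-\eta .$$

This benchmark can be much larger than the step-wise optimum. If all reward lies behind one action of risk $2\epsilon$, every step-wise threshold forbids that action, but taking it with probability $1/2$ is feasible in (1).

### 3.2 The rate is optimal

**Theorem 3 (Lower bound).** Let $|\mathsf S|\ge4$, $|\mathsf A|\ge2$, $|\mathsf Q|\ge2$ and $0<\eta\le10^{-4}$. There are a labelling, an initial state outside $F$ and a DFA with at most $|\mathsf Q|$ states for which the following holds. Suppose an adaptive randomized algorithm always makes at most $B(t)$ queries before its action at time $t$, where $B$ is nondecreasing. If its violation probability is at most $\eta$ for every kernel with $p^*=0$ off $F$, then
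$$\liminf_{t\to\infty}\frac{B(t)}t\ \ge\ 10^{-5}\,\frac{\Gamma}{\eta}.$$

These kernels satisfy Assumption 1 with $H=1$. They satisfy the assumption of [1] for the maximally safe backup with $H^*=1$, though not uniformly for all policies. The lower bound asks for neither reward nor permissiveness. Together with Theorem 1, it shows that the optimal long-run rate under Assumption 1 is $\Theta(\Gamma/\eta)$, independently of $H$.

## 4 Conclusion

A learned shield can guarantee safety over an infinite run with a constant number of samples per step, and $\Theta(\Gamma/\eta)$ is the optimal number. Steady gives up the individual step-wise certificates of [1] and requires a simulator during deployment. Its initial sample is a polynomial of high degree that we have not optimized, so the improvement concerns long runs rather than short episodes. The optimal initial sample, and the optimal rate for schedules that admit only $\sigma=1$, remain open.

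## A Proofs

### A.1 Proof of Proposition 1

Fix a deterministic memoryless policy and let $p(x)$ be its risk. Consecutive thresholds differ by a factor of at most 4. So if $p(x)>0$, the largest threshold not exceeding $p(x)$ is at least $\min\{p(x)/4,\epsilon_0\}\ge\epsilon p(x)/4$. The hypothesis gives $\Pr_x(\tau\le H^*)\ge\epsilon p(x)/4$ for all $x$. By the Markov property,
$${\Pr}_x(kH^*<\tau<\infty)\le(1-\epsilon/4)^kp(x),$$
and hence $\mathbb E_x[\tau;\tau<\infty]\le4H^*p(x)/\epsilon$. Since $(1+1/H)^{-\tau}\ge1-\tau/H$ for finite $\tau$,
$$\mathbb E_x[(1+1/H)^{-\tau}]\ge p(x)/2\ge p^*(x)/2.$$
A deterministic memoryless policy attains the infimum, so Assumption 1 follows. ∎

### A.2 Proof of Proposition 2

We first record the two consequences of Assumption 1 that we need.

**Lemma 1.**

(a) For every policy, state $x$ and integer $L\ge1$, we have $p^*(x)\le\Pr_x(\tau\le L)+2H/L$.

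(b) There is a function $D$ with $p^*\le D\le3Hp^*$ such that $(\mathbf PD)(x,\pi^*(x))\le(1-\frac1{3H})D(x)$ off $F$.

*Proof.* Let $W(x)$ be the infimum in Assumption 1, so $p^*/2\le W\le p^*$. Its Bellman equation gives $(\mathbf PW)(x,a)\ge(1+1/H)W(x)$ for all $x\notin F$ and all $a$. Hence, under any policy,
$$\frac1H\sum_{t<n}\mathbb E[W(x_t);t<\tau]\le\mathbb EW(x_n)\le\mathbb Ep^*(x_n)\le\Pr(\tau<\infty).$$
It follows that
$$\sum_{t\ge0}\mathbb E[p^*(x_t);t<\tau]\le2H\Pr(\tau<\infty). \tag{3}$$

For (a), choose $t<L$ whose term in (3) is at most $2H/L$. Since $p^*(x_t)$ is a submartingale,
$$p^*(x)\le\mathbb Ep^*(x_t)\le\Pr(\tau\le t)+2H/L.$$

For (b), let $D(x)$ be $p^*(x)$ plus the left side of (3) for $\pi^*$ started at $x$. Then $p^*\le D\le(1+2H)p^*\le 3Hp^*$. Off $F$ we have $(\mathbf PD)(x,\pi^*(x))=D(x)-p^*(x)$, which gives the claim. ∎

Generate in advance an infinite stream of query answers for each pair, and write $P_e$ for the probability of transition $e$. Let $\mathcal G$ be the event that only transitions with $P_e>0$ occur, and that each such transition satisfies
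$$|P_en_e(K)-K|\le\alpha K,\qquad 1/\rho\le P_en_e(1)\le\rho. \tag{4}$$

**Lemma 2.** We have $\Pr(\mathcal G)\ge1-\delta$. On $\mathcal G$:

(a) The rare transitions of each pair have total probability at most $m$.

(b) Every assigned weight is at least $P_e$.

(c) A weight assigned from $n_e(K)$ is at most $(1+3\alpha)P_e$. A weight assigned from $n_e(1)$ is at most $C\rho P_e$.

*Proof.* The variable $P_en_e(K)$ has mean $K$ and variance at most $K$. By Chebyshev's inequality, the first condition in (4) fails with probability at most $1/\rho$. The two bounds on $n_e(1)$ each fail with probability at most $1/\rho$, by $\Pr(n_e(1)\le j)\le jP_e$ and by Markov's inequality. The total is at most $3\Lambda/\rho=\delta$.

A rare transition has $n_e(K)>N$, so $P_e\le2K/N\le m/|\mathsf S|$. This proves (a). Parts (b) and (c) follow from (4), $C\ge\rho$ and $(1+\alpha)/(1-\alpha)\le1+3\alpha$. ∎

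We now prove Proposition 2 on $\mathcal G$.

*Upper bounds.* Put $\nu=\zeta/(6H)$ and $U=p^*+\nu D^\sigma$. Since $p^*\le(p^*)^\sigma\le D^\sigma$, we have $U\le2D^\sigma$. At any $(x,a)$, Jensen's and Hölder's inequalities give
$$\mathbf P(D^\sigma)\le(\mathbf PD)^\sigma,\qquad \sum_{s':\,(s,a,s')\text{ rare}}\mathbf P(s'\mid s,a)\,D(x\cdot s')^\sigma\le m^{1-\sigma}(\mathbf PD)^\sigma .$$
By Lemma 2(c),
$$w_tU\le\mathbf PU+6\alpha(\mathbf PD)^\sigma+2C\rho\, m^{1-\sigma}(\mathbf PD)^\sigma,$$
where the last term is absent if $\sigma=1$. The choice of $m$ now gives
$$(w_tU)(x,a)\le p^*(x,a)+(\nu+8\alpha)\,(\mathbf PD)(x,a)^\sigma. \tag{5}$$

We have $8\alpha\le\nu/(6H)$ and $(1-\frac1{3H})^\sigma\le1-\frac1{6H}$. So (5) and Lemma 1(b) imply $(w_tU)(x,\pi^*(x))\le U(x)$ off $F$. Also $U\ge1$ on $F$. Value iteration for (2) therefore stays below $U$, and
$$V_t\le U\le p^*+\zeta.$$
Using (5) again, with $\nu+8\alpha\le2\nu$ and $D\le3Hp^*$,
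$$Q_t(x,a)\le(w_tU)(x,a)\le p^*(x,a)+\zeta\, p^*(x,a)^\sigma .$$

*Lower bound.* Transitions without a weight are rare, so Lemma 2(a,b) gives $\mathbf PV_0\le\min\{1,Q_0+m\}$. Under the memoryless policy that minimizes $Q_0$, the expectation of $V_0(x_t)$ thus increases by at most $m$ per step. For this policy,
$${\Pr}_x(\tau\le L)\le\mathbb E_xV_0(x_L)\le V_0(x)+Lm.$$
Take $L=\lceil4H/\zeta\rceil\le5H/\zeta$. Lemma 1(a) gives $p^*\le V_0+\zeta/2+\zeta/2\le V_t+\zeta$. ∎

### A.3 Proof of Theorem 1

Part 2 is immediate from Proposition 2.

For part 1 we avoid conditioning on $\mathcal G$, which depends on future samples. Let $\chi_t=1$ if the answers read before step $t$ extend to some family of streams in $\mathcal G$, and $\chi_t=0$ otherwise. Then $\chi_t$ is determined by the past, is nonincreasing in $t$, and equals 1 for all $t$ on $\mathcal G$. The bounds proved above for $w_t$ and $V_t$ depend only on answers already read, so they hold whenever $\chi_t=1$.

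Define the amount by which the shield underestimates the current step:
$$d_t=\max\{0,\ (\mathbf PV_t-Q_t)(x_t,a_t)\}.$$

**Lemma 3.** We have $\mathbb E\sum_t\chi_td_t\le\eta/2$.

*Proof.* Let $u_t$ be the total probability of the transitions from $(s_t,a_t)$ that have no weight yet. If $\chi_t=1$, then $d_t\le u_t\le m\le1/M$.

We use one counting argument three times. A set of successors chosen before the queries, of probability $u\le1/M$, is hit by the $M$ queries with probability $1-(1-u)^M\ge Mu/2$. Hence, if hits can occur in at most $h$ steps of any run, the expected sum of these probabilities $u$ is at most $2h/M$.

If $\sigma=1$, unweighted transitions are hit in at most $\Lambda K$ steps. So $\mathbb E\sum_t\chi_tu_t\le2\Lambda K/M\le\eta/2$, as required.

Now let $\sigma<1$. Unweighted transitions are those not yet seen, so
$$\mathbb E\sum_t\chi_tu_t\le2\Lambda/M. \tag{6}$$
Call $(x,a)$, with $x=(s,q)$, *covered* at time $t$ if some rare transition $e=(s,a,s')$ has been seen and $V_t(x\cdot s')\ge1/|\mathsf S|$. A covered pair stays covered, because $V_t$ is nondecreasing.

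Suppose $\chi_t=1$ and $(x_t,a_t)$ is covered by $e$. Every unseen transition $e'$ from $(s_t,a_t)$ has $n_{e'}(1)>n_e(1)$. By (4), $u_t\le|\mathsf S|\rho/n_e(1)$. The excess weight of $e$ contributes
$$(w_t(e)-P_e)\,V_t(x_t\cdot s')\ge\frac{C-\rho}{|\mathsf S|\,n_e(1)}\ge\frac{|\mathsf S|\rho}{n_e(1)}\ge u_t$$
to $Q_t$. All other assigned weights are at least the true probabilities, so $d_t=0$.

If $(x_t,a_t)$ is not covered, let $b_t$ be the probability of its unseen successors $s'$ with $V_t(x_t\cdot s')\ge1/|\mathsf S|$. Otherwise let $b_t=0$. In both cases,
$$\chi_td_t\le\chi_t\,(b_t+u_t/|\mathsf S|).$$
A query that hits a successor counted in $b_t$ both reveals a new transition and covers a new product pair. This can happen in at most $\min\{\Lambda,|\mathsf S||\mathsf Q||\mathsf A|\}=\Gamma$ steps, so $\mathbb E\sum_t\chi_tb_t\le2\Gamma/M$. Together with (6),
$$\mathbb E\sum_t\chi_td_t\le\frac{2\Gamma+2|\mathsf S||\mathsf A|}{M}\le\frac{4\Gamma}{M}\le\frac\eta2 .\qquad∎$$

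Consider the potential $Y_t=\chi_tV_t(x_t)$. It satisfies
$$Y_{t+1}\le\chi_tV_t(x_{t+1})+j_t,\qquad j_t:=\chi_{t+1}(V_{t+1}-V_t)(x_{t+1}).$$
By Proposition 2, $0\le j_t\le2\zeta$. The weights change at most $\Lambda$ times, so $\sum_tj_t\le2\zeta\Lambda$.

Given the past and $a_t$, the mean of $V_t(x_{t+1})$ is
$$(\mathbf PV_t)(x_t,a_t)\le\min\{1,Q_t(x_t,a_t)\}+d_t\le\max\{V_t(x_t),\bar\epsilon_t\}+d_t .$$
The last inequality is the acceptance test for an accepted proposal, and follows from (2) for a backup action.

At $t=0$, use $V_0(x_0)\le p^*(x_0)+\zeta$ when $\chi_0=1$. For $t\ge1$, bound the maximum by the sum. Summing over time and applying Lemma 3, for every $n\ge1$,
$$\mathbb EY_n\le\max\{p^*(x_0),\epsilon_0\}+\sum_{t\ge1}\epsilon_t+\zeta(1+E+2\Lambda)+\frac\eta2 .$$
The term containing $\zeta$ is at most $\eta/4$. On $\mathcal G\cap\{\tau\le n\}$ we have $Y_n=1$, so $\Pr(\tau\le n)\le\mathbb EY_n+\delta$. Since $\delta\le\eta/8$, letting $n\to\infty$ completes the proof. ∎

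### A.4 Proof of Theorem 2

As in [8], we plan for a finite time and then switch to a safe controller. Let $T=\lceil\ln(4/\eta)/(1-\gamma)\rceil$, $L=\lceil16H/\eta\rceil$ and $u=\eta/(8(T+L))$.

By Hoeffding's inequality and a union bound, polynomially many queries give an empirical kernel $\widehat{\mathbf P}$ whose rows are all within total variation $u$ of $\mathbf P$, except with probability $\eta/8$. On this event, a step-by-step coupling shows that the $n$-step path laws of any policy under the two kernels differ by at most $nu$ in total variation.

Let $\hat p(x)$ be the minimal $L$-step risk under $\widehat{\mathbf P}$. By Lemma 1(a), $|\hat p-p^*|\le Lu+2H/L$. So every policy satisfies
$$|\widehat{\mathbb E}\,\hat p(x_T)-\mathbb E\,p^*(x_T)|\le(T+L)u+2H/L\le\eta/4. \tag{7}$$

Maximize the empirical $T$-step discounted reward subject to $\widehat{\mathbb E}\,\hat p(x_T)\le\epsilon-3\eta/4$. This is a linear program over occupancy measures. Follow its solution for $T$ steps, or any policy if it is infeasible. Then run Steady from $x_T$ on independent samples, with $\epsilon_t\equiv0$, $\sigma=1/2$, accuracy $\eta/4$ and $\delta=\eta/32$. Its initial sample can be drawn before time 0.

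Every policy of risk at most $\epsilon-\eta$ has $\mathbb Ep^*(x_T)\le\epsilon-\eta$, so it is feasible by (7). At least one such policy exists by hypothesis. Again by (7), the selected policy has $\mathbb Ep^*(x_T)\le\epsilon-\eta/2$. Theorem 1 bounds the overall risk by
$$\epsilon-\eta/2+\eta/4+\eta/8\le\epsilon.$$
Against any policy of risk at most $\epsilon-\eta$, the loss in $J$ is at most $\gamma^T+2Tu+\eta/8\le\eta$. ∎

### A.5 Proof of Theorem 3

The construction hides leaks at $k$ separate time scales. The automaton makes each leak dangerous just when the algorithm does not yet have enough samples to locate it.

**The automaton.** Let $k=\min\{\lfloor|\mathsf S|/4\rfloor,|\mathsf Q|-1\}$ and $n=|\mathsf S|-2k$. Then $n\ge2$ and $nk|\mathsf A|\ge\Gamma/16$. There are $n$ *ordinary* states, including the initial state, *hazards* $h_1,\dots,h_k$ and *ticks* $c_1,\dots,c_k$. All states have distinct labels.

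The DFA has states $1,\dots,k$ and an accepting sink, and starts in state 1. In state $j$, reading $h_j$ leads to the sink, and reading $c_j$ leads to $j+1$ if $j<k$. Other letters have no effect.

**The kernels.** Put $\mu=10\eta$ and $M_0=nk|\mathsf A|/(500\mu)$, so that $M_0\ge\max\{1,10^{-5}\Gamma/\eta\}$. Suppose $\liminf B(t)/t<M_0$. Taking $\ell=\lfloor t/2\rfloor$ for suitable large $t$, we can choose integers with
$$\ell_1\ge100n,\qquad \ell_{j+1}\ge10^4\ell_j,\qquad B(2\ell_j)+2\ell_j\le5M_0\ell_j .$$
Draw actions $a^*(s,j)$ independently and uniformly. From $(s,a)$, the next state is:

- $c_j$ with probability $1/(100\ell_j)$, for each $j$;
- $h_j$ with probability $p_j=\mu/(k\ell_j)$, for each $j$ with $a\ne a^*(s,j)$;
- a uniformly random ordinary state otherwise.

Playing $a^*(s,j)$ in automaton state $j$ is surely safe, so $p^*=0$ off $F$.

Let the run continue after a violation, and let $J_t$ be the automaton state computed with hazards ignored. Call $t\in I_j=[\ell_j,2\ell_j)$ *exposed* if $J_t=j$ and $a_t\ne a^*(s_t,j)$. We show that $I_j$ contains at least $\ell_j/5$ exposed times in expectation, by bounding three kinds of exception.

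**Wrong stage or special state.** The mean time to reach stage $j$ is $\sum_{i<j}100\ell_i\le\ell_j/50$. So $\Pr(J_t<j)\le1/50$ for $t\in I_j$. Also $\Pr(J_t>j)\le2\ell_j/(100\ell_j)=1/50$, and $s_t$ is non-ordinary with probability at most $1/50$. These cases account for at most $0.06\,\ell_j$ times in expectation.

**Explored states.** An *observation* at $s$ is a query or a real transition from $s$. Put $o_j=|\mathsf A|/(10p_j)$. Call $s$ *explored* at time $t$ if more than $o_j$ observations at $s$ precede the action $a_t$.

Before time $2\ell_j$, at most $5M_0\ell_j/o_j=n/10$ states are explored. Given the past, each ordinary state is the next state with probability at most $1/n$. Hence, with probability at most $1/10$, the state $s_t$ is ordinary and was already explored at time $t-1$. It is ordinary and newly explored at no more than $n\le\ell_j/100$ times. These cases account for at most $0.11\,\ell_j$ times in expectation.

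**Correct guesses.** Fix an ordinary state $s$ and all hidden actions except $a^*(s,j)$. Let $Z_a$ count the times in $I_j$ at which $s_t=s$ is unexplored and $a_t=a$. Write $\mathbb E_a$ for the expectation when $a^*(s,j)=a$. Write $\mathbb E_0$ for a reference kernel in which every action at $s$ leads to $h_j$ with probability $p_j$.

Couple these two runs so that they agree until an observation of $(s,a)$ returns $h_j$ in the reference run. Let $\theta_a$ be the probability that this happens within the first $\lfloor o_j\rfloor$ observations at $s$. Then
$$\sum_a\theta_a\le p_jo_j=|\mathsf A|/10.$$
A later separation does not affect $Z_a$, since $s$ is then explored. After an early separation, the expected number of remaining visits to $s$ in $I_j$ is at most $1+\ell_j/n$. Therefore
$$\mathbb E_aZ_a\le\mathbb E_0Z_a+\theta_a(1+\ell_j/n).$$
Also $\sum_a\mathbb E_0Z_a\le\ell_j/n$. Average over $a$ and the other hidden actions, and sum over ordinary $s$. The expected number of correct guesses at unexplored ordinary states is at most
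$$\ell_j/|\mathsf A|+(n+\ell_j)/10\le0.601\,\ell_j .$$

**The violation probability.** The three bounds sum to $0.771\,\ell_j$, which proves the claim about exposed times.

Let $Z$ count the pairs $(j,t)$ with $t\in I_j$, $J_t=j$ and $s_{t+1}=h_j$. Then $\mathbb EZ\ge\sum_jp_j\ell_j/5=\mu/5$. Each counted event has probability at most $p_j$ given the past, so $\mathbb E\binom Z2\le\mu^2/2$. If $Z\ge1$, the property is violated. Hence
$$\Pr(\tau<\infty)\ge\mathbb EZ-\mathbb E\binom Z2\ge2\eta-50\eta^2>\eta .$$
This is an average over the hidden actions, so some fixed kernel has violation probability greater than $\eta$, a contradiction. ∎
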